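\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mi}{\mathbf{m}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Graphical Model Selection for Binary Conditional Random Fields under Bounded but Otherwise Arbitrary Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an Ising graph when hidden variables add a random field to each of its $p$ nodes. The fields are bounded, but their joint law is unknown and otherwise unrestricted. We assume that degrees and couplings are bounded and that each node has an observed input of its own, independent of the other inputs and of the hidden variables. Suppose that the inputs have strength of order $\beta\le 1/2$ and are well spread over at least a constant times $\log(1/\theta)$ values. We show that a graph whose edges have strength at least $\theta$ can then be recovered from $\theta^{-O(\log(1/\beta))}\log p$ samples, in time nearly quadratic in $p$. For bounded inputs, small $\beta$ and $\theta$, and a large enough coupling bound, we prove that both requirements are sharp up to the implied constants, already at degree three. The sample exponent must grow like $\log(1/\beta)$, and inputs with $k$ values can leave an edge of strength $e^{-Ck}$ unidentified. For normal inputs of fixed strength, $\theta^{-2-o(1)}\log p$ samples suffice, which is the exponent of the problem without confounding.
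\end{abstract}

\section{Introduction}

Two diseases may occur together because they interact, or because something unmeasured predisposes to both. A graphical model is meant to record the first kind of dependence, and hidden variables produce the second. Existing guarantees for undirected models separate the two by restricting the hidden variables. These are assumed to be few, or normally distributed, or sparsely connected, or to act with a known sign. Such restrictions concern quantities that nobody has observed.

Genetic studies offer another source of information. Genotypes influence traits and are plausibly independent of many confounders. \citet{FJM} brought such inputs into graphical model selection with latent variables. They decompose the parameters of a Gaussian conditional random field into sparse and low-rank parts, and prove consistency for a sample size at least proportional to the number of outputs. Their paper closes with two questions. Can one approach the freedom of instrumental variable methods, which leave the law of the confounders unspecified? And what can be done for discrete graphical models?

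Here we answer the two questions together, for pairwise binary models with bounded degrees, couplings and hidden fields. The hidden variables may be arbitrarily numerous and dependent. We require one valid instrument per output. Its effect may be arbitrarily weak and need only be known up to a constant factor, but it must take sufficiently many well separated values. The graph can then be recovered from $O(\log p)$ samples in nearly quadratic time, for couplings of either sign and without correlation decay.

We also determine what weak instruments cost, and the answer differs from the Gaussian one. With Gaussian outputs, binary instruments identify the graph, and weakness affects only the constant in a parametric rate. With binary outputs and bounded instruments of small strength $\beta$, edges of strength $\theta$ require, in the worst case, order $\log(1/\theta)$ instrument values and $\theta^{-\Theta(\log(1/\beta))}\log p$ samples. The weakness of the instrument enters the exponent.

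The proofs have three parts. First, the response of the outputs to small changes in the inputs can be extrapolated stably to infinite inputs, which act as interventions. Second, a greedy search over these interventions finds each neighbourhood. Third, on a particular graph with four nodes, a change in the law of the confounders can imitate a new edge to a very high order in the inputs.

\section{Problem Statement}

\subsection{Setup}

For a symmetric $p\times p$ matrix $S$ with zero diagonal and $u\in\R^p$, let
\[
P_{S,u}(x)=\frac{1}{W_S(u)}\exp\Big(\sum_{i<j}S_{ij}x_ix_j+u\cdot x\Big),\qquad x\in\{0,1\}^p,
\]
where $W_S(u)$ is the normalising constant. We observe $n$ independent copies of inputs $Z\in\R^p$ and outputs $X\in\{0,1\}^p$ such that
\begin{equation}\label{model}
X\mid Z,H\ \sim\ P_{S^\ast,U},\qquad U_j=\beta b_jZ_j+H_j .
\end{equation}
The unobserved vector $H\in\R^p$ is drawn afresh for each sample. It contains the intercepts and the total effect of all hidden variables and of any further inputs. The number $\beta\in(0,1/2]$ is the strength of the inputs. Fix $d\ge1$, $\lambda\ge1$, $a\in(0,1)$ and $k\in\{2,3,\ldots,\infty\}$.

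\medskip\noindent\textbf{Assumption 1.} Each row of $S^\ast$ has at most $d$ non-zero entries, and $|H_j|+\sum_l|S^\ast_{jl}|\le\lambda$ almost surely for every $j$.

\medskip\noindent\textbf{Assumption 2.} The variables $Z_1,\ldots,Z_p$ and the vector $H$ are mutually independent, and $1\le|b_j|\le\lambda$.

\medskip\noindent\textbf{Assumption 3.} Each $Z_j$ is \emph{$(a,k)$-rich}. This means that, for every integer $2\le l\le k$, there are $l$ subsets of $[-1,1]$ at mutual distance at least $a/l$, each containing $Z_j$ with probability at least $a^l$.

\medskip
The uniform law on $k$ equally spaced points from $-1$ to $1$ is $(1/4,k)$-rich. The uniform law on $[-1,1]$ and the standard normal law are $(1/4,\infty)$-rich. The estimator is given $d,\lambda,a$ and $\beta$. It is not given the $b_j$ or the laws of $Z$ and $H$. Nothing is assumed about the dependence between the coordinates of $H$.

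We write $\sigma(s)=1/(1+e^{-s})$, and $\|S\|_\infty$ for the largest absolute entry of $S$.

\subsection{Goal}

The target is the graph of $S^\ast$, which describes the conditional independences among the outputs given $Z$ and $H$. Averaging over $H$ generally destroys these independences and creates interactions of every order. There are two questions:
\begin{itemize}
\item \emph{identifiability}: how many values must the inputs take for the law of $(Z,X)$ to reveal an edge of strength $\theta$?
\item \emph{consistency}: how many samples, and how much computation, are then needed?
\end{itemize}

\subsection{Previous Work}

\subsubsection*{No hidden variables}

Ising models of bounded degree and bounded couplings can be learned in nearly quadratic time from $O(\log p)$ samples \citep{Bresler}. A sample size of order $\theta^{-2}\log p$ is sufficient \citep{VMLC} and necessary \citep{SW}.

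\subsubsection*{Restricted hidden variables}

\citet{CPW} treat Gaussian models with few, diffusely acting hidden variables, and their rejoinder lists categorical data as a challenge. \citet{FJM} add inputs. They allow these to act on the hidden variables, which Assumption 2 excludes for our $p$ designated inputs.

For binary outputs, \citet{AV} assume a locally tree-like graph with correlation decay, and \citet{NG} assume a few conditionally Gaussian hidden variables. \citet{BKM} learn the observed distribution of ferromagnetic models by greedy influence maximisation. They also show that, with general signs, this task is as hard as learning sparse parities with noise. \citet{SDSW} represent confounding by an external field specific to each sample, as we do, with error bounds governed by the metric entropy of the set of fields. \citet{PDS} develop that approach for sequential data. Without inputs, some restriction of this kind is unavoidable (Proposition \ref{generic}).

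\subsubsection*{Instruments}

\citet{CLSP} use instruments to learn Gaussian directed graphs with hidden confounding. The closest work to ours is in econometrics, where \eqref{model} is a mixed logit model for the choice of a bundle of goods. \citet{Gentzkow} used excluded regressors to separate complementarity from correlated tastes; see \citet{FL} and \citet{IW20} for identification results. The use of extreme regressor values is known as identification at infinity \citep{Cham86}. Analyticity has been used to identify mixed logit models from regressors of small support \citep{FKRB,IW24}. We borrow both ideas. The stability of analytic extrapolation is a classical subject; see \citet{DT}, and \citet{PSW} for a statistical application.

We know of no earlier high-dimensional guarantee for \eqref{model} with an unspecified law of $H$, nor of lower bounds in terms of the strength or the number of values of the inputs.

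\subsection{Suggested Estimator}\label{estimator}

For $A\subseteq\{1,\ldots,p\}$ and $s\in\R^A$, let $U^s_j=s_j+H_j$ for $j\in A$ and $U^s_j=U_j$ otherwise. Write $\langle\cdot\rangle_u$ for expectation under $P_{S^\ast,u}$. For $i\in A$, define the \emph{response function}
\[
F_{A,i}(s)=\E\langle X_i\rangle_{U^s}.
\]
Put $V=\beta Z$. By Assumption 2, the regression function of $X_i$ on $V_A$ is $f_{A,i}(v)=F_{A,i}(bv)$, with products and quotients of vectors taken coordinatewise. The response function extends continuously to $[-\infty,\infty]^A$. Setting $s_j=+\infty$ or $-\infty$ fixes $X_j$ at $1$ or $0$ \emph{without changing the law of $H$}. This is an intervention in the sense of \citet{LR}.

The estimator has tuning parameters $t,D,\delta,R$, which are chosen in the proofs. Let $w(v)=\tanh(\pi v/(4\delta))$. Let $\mathcal P_D$ be the set of functions $\sum_\mi c_\mi\prod_jw(v_j)^{m_j}$ with $0\le m_j<D$ and $c_\mi\in[-5,5]$.

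\medskip\noindent\emph{Step 1: extrapolation.} Whenever $F_{A,i}$ is needed, estimate it as follows.
\begin{enumerate}[(i)]
\item Let $\hat f_{A,i}\in\mathcal P_D$ be the least-squares fit of $X_i$ on $V_A$, using the samples with $V_A\in[-R,R]^A$.
\item For $j\in A$, approximate $\hat f_{\{j\},j}$ uniformly on $[-R,R]$ by $v\mapsto\E\sigma(b'v+\kappa)$, optimising over $1\le|b'|\le\lambda$ and over laws of $\kappa$ on $[-\lambda,\lambda]$. Call the best slope $\hat b_j$.
\item In each orthant, put $y_j=e^{-|s_j|/2}$. Find $\hat G\in\mathcal P_D$ minimising $\sup|\hat G(y)-\hat f_{A,i}(s/\hat b)|$ over $\max_j|s_j|\le R$. Set $\hat F_{A,i}(s)=\hat G(y)$ on the whole orthant, including its points at infinity.
\end{enumerate}

\noindent\emph{Step 2: greedy search.} For a node $i$ and a set $A\not\ni i$, put
\[
\Phi_i(A)=\max\{F_{A\cup\{i\},i}(s):\ s_i=0,\ s_A\in[-\infty,\infty]^A\},
\]
and define $\hat\Phi_i$ in the same way from $\hat F$. Starting from $A=\emptyset$, repeatedly add the node $j\notin A\cup\{i\}$ that maximises $\hat\Phi_i(A\cup\{j\})$. Stop after $t-1$ additions, or when no node remains.

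\medskip\noindent\emph{Step 3: couplings.} For the final set $A$ and $x\in\{0,1\}^A$, let $\hat\psi_x(r)$ be the value of $\hat F_{A\cup\{i\},i}$ when $s_i=r$ and $X_A$ is fixed at $x$. With $e_j$ the $j$th unit vector, set
\[
\hat S_{ij}\in\mathop{\mathrm{arg\,min}}_{|r|\le\lambda}\ |\hat\psi_0(r)-\hat\psi_{e_j}(0)|\quad(j\in A),\qquad \hat S_{ij}=0\quad(j\notin A).
\]
Thus $\hat S_{ij}$ is the field that has the same effect on $X_i$ as switching on $X_j$. Finally, average $\hat S$ with its transpose.

\section{Theoretical Analysis}

We first describe what cannot be learned even from the exact distribution, and then turn to finite samples. All proofs are in the supplementary materials below.

\subsection{Identifiability}

Suppose for comparison that the outputs were Gaussian, with precision $S^\ast$ and field $U$. The regression matrix of $X$ on $Z$ would be $\beta(S^\ast)^{-1}\mathrm{diag}(b)$, whose inverse has the zero pattern of $S^\ast$. Two values per input would be enough. For binary outputs, no finite number of values identifies $S^\ast$ exactly.

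\begin{proposition}\label{generic}
In model \eqref{model}, let $Z$ be independent of $H$ and take finitely many values. Suppose that the graph of $S^\ast$ is connected and that $H$ has a density bounded away from zero on some open cube. Then every symmetric zero-diagonal $S$ close enough to $S^\ast$ gives the same law of $(Z,X)$, for a suitable law of $H$.
\end{proposition}

This is in the spirit of the result of \citet{Cham10} for binary panel data. It leaves open how strong an unidentified edge can be. Call a model \emph{$\theta$-admissible} if it satisfies Assumptions 1 and 2 with $d=3$, $\lambda=\lambda_0$ and all $b_j=1$, and if its non-zero couplings are at least $\theta$. Here $\lambda_0$ is an absolute constant, fixed in Section \ref{lower}.

\begin{theorem}[Unidentified Edges]\label{levels}
There are absolute constants $\beta_0,C>0$ with the following property. Let $p\ge4$ and $\beta\le\beta_0$, and let the inputs be independent, each taking at most $k$ values in $[-1,1]$. For every $0<\theta\le e^{-Ck}$, there are two $\theta$-admissible models with different graphs and the same law of $(Z,X)$.
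\end{theorem}

\subsection{Consistency}

Our main result shows that order $\log(1/\theta)$ values are also sufficient.

\begin{theorem}[Graph Recovery]\label{main}
Let Assumptions 1--3 hold and let $\varepsilon,\alpha\in(0,1/2]$. Assume one of the following.
\begin{enumerate}[(a)]
\item (Weak inputs) For a sufficiently large $C=C(d,\lambda,a)$,
\[
k\ge C\log(1/\varepsilon)\qquad\text{and}\qquad n\ge\varepsilon^{-C\log(1/\beta)}\log(p/\alpha).
\]
\item (Wide inputs) For some $\gamma>0$ and a sufficiently large $R=R(d,\lambda,a,\gamma)$, each $\beta Z_j$ has density at least $a'>0$ on $[-R,R]$. Moreover, for a sufficiently large $C'=C'(d,\lambda,a,\gamma,a')$,
\[
n\ge C'\varepsilon^{-2-\gamma}\log(p/\alpha).
\]
\end{enumerate}
Then the estimator of Section \ref{estimator}, tuned using only these constants, $\beta$ and $\varepsilon$, satisfies the following with probability at least $1-\alpha$.
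\begin{enumerate}
\item $\|\hat S-S^\ast\|_\infty\le\varepsilon$.
\item If every non-zero entry of $S^\ast$ exceeds $2\varepsilon$ in magnitude, thresholding $\hat S$ at $\varepsilon$ returns the graph and the signs of its edges.
\end{enumerate}
\end{theorem}

For standard normal inputs and fixed $\beta$, the density condition in (b) holds for every $\gamma$. The sample size is then $\varepsilon^{-2-o(1)}\log p$. The exponent $2$ cannot be improved even when $H=0$, since a single edge of strength $\varepsilon$ contributes $O(\varepsilon^2)$ to the Kullback--Leibler divergence.

One need not know in advance which input belongs to which output, and some inputs may act on several outputs.

\begin{corollary}[Unknown Targets]\label{targets}
Let $U=\beta B^TZ+H$ with $B\in\R^{m\times p}$ unknown. Let $Z_1,\ldots,Z_m\in[-1,1]$ be $(a,k)$-rich, and let these inputs and $H$ be mutually independent. Suppose that:
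\begin{enumerate}[(i)]
\item non-zero entries of $B$ have magnitude at least $1$, and its rows have $\ell_1$-norm at most $\lambda$;
\item for every $j$, some row of $B$ has support $\{j\}$;
\item $S^\ast$ has degree at most $d$, and $|H_j|+\beta\sum_r|B_{rj}|+\sum_l|S^\ast_{jl}|\le\lambda$ for all $j$.
\end{enumerate}
Then, after a preliminary screening of the inputs, Theorem \ref{main}(a) holds with $\log((p+m)/\alpha)$ in place of $\log(p/\alpha)$.
\end{corollary}

The exponent in Theorem \ref{main}(a) deteriorates as the inputs weaken. The same is true of every estimator.

\begin{theorem}[The Cost of Weak Inputs]\label{samples}
There are absolute constants $\beta_0,\theta_0,c>0$ with the following property. Let $p\ge4$, $\beta\le\beta_0$ and $0<\theta\le\theta_0$, and let the inputs be independent with any known laws on $[-1,1]$. An estimator that returns the correct graph with probability at least $3/4$ in every $\theta$-admissible model needs
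\[
n\ge c\,\theta^{-c\log(1/\beta)}\log p .
\]
\end{theorem}

Fix $d\ge3$ and $\lambda\ge\lambda_0$, and let $\beta$ and $\theta$ be small. For inputs uniform on $[-1,1]$, Theorems \ref{main} and \ref{samples} show that the minimax sample size $n^\ast$ for graph recovery satisfies
\[
\log\frac{n^\ast}{\log p}\ \asymp\ \log\frac1\beta\,\log\frac1\theta .
\]
For inputs uniform on $k$ equally spaced points, Theorems \ref{levels} and \ref{main} place the identifiability threshold at $k\asymp\log(1/\theta)$, uniformly in small $\beta$.

\section{Optimisation}

The estimator never evaluates a partition function or fits the joint law of $H$. Step 1(i) is a quadratic programme with box constraints in at most $D^t$ variables. Here $t$ depends only on $d,\lambda,a$, and in case (a) we have $D=O(\log(1/\beta)\log(1/\varepsilon))$.

The remaining optimisations can be restricted to grids whose mesh is a fixed power of $\varepsilon$. Indeed, the target functions and the members of $\mathcal P_D$ are uniformly Lipschitz on the relevant boxes, in the coordinates $v$ or $y$. Step 1(ii) then becomes one linear programme for each grid value of $b'$, and Step 1(iii) one for each orthant. Steps 2 and 3 are searches over grids of bounded dimension.

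The greedy search examines $O(tp^2)$ pairs $(A,i)$. In case (a), the total cost is therefore at most $p^2n\,\varepsilon^{-C\log(1/\beta)}$ arithmetic operations and evaluations of elementary functions. In case (b) it is $p^2n$ times a polynomial in $1/\varepsilon$. The screening in Corollary \ref{targets} adds $mp$ univariate fits.

\section{Discussion}

For pairwise binary models with bounded parameters, one valid and sufficiently rich instrument per output replaces every structural assumption on the confounders. In particular, the graph can be recovered when the hidden fields have full rank, and when they act on exactly the pairs of outputs that are joined by edges.

The lower bounds bear on study design. A single genetic variant takes three values, so it can leave a weak edge unidentified however large the cohort. A score built from several variants takes more values and has a wider range. Our results assign different roles to these two gains: the number of values governs identifiability, and the range governs the exponent of the sample size.

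Several limitations remain. The constants grow very quickly with $d$ and $\lambda$, and we make no claim about performance at realistic sample sizes. The constant multiplying $\log(1/\beta)$ in the exponent is not determined. Our analysis also does not cover correlated instruments, outputs without an instrument of their own, or outputs with more than two states.

\appendix
\section*{Supplementary Materials}

\section{Extrapolation}\label{extra}

\begin{proposition}\label{uniform}
Fix $t$. Under the hypotheses of Theorem \ref{main}, with constants also depending on $t$, the following holds with probability at least $1-\alpha$:
\[
|\hat F_{A,i}(s)-F_{A,i}(s)|\le\varepsilon\qquad\text{for all }|A|\le t,\ i\in A,\ s\in[-\infty,\infty]^A .
\]
\end{proposition}

In this section $R\ge1$. The constants $c,C>0$ and $\rho\in(0,1)$ may depend on $t,\lambda,a,R$, but not on $\beta$, $p$ or $D$. Choose $\delta>0$ such that
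\[
t\lambda\delta\le\pi/3,\qquad t\sqrt\delta\le1/3,\qquad(1+e^\lambda\delta)^t\le5/4 .
\]
Let $\mathcal A$ be the class of functions of at most $t$ variables that are real for real arguments, and holomorphic and bounded by $5$ on $\{\max_j|\im v_j|<\delta\}$.

The map $w$ sends the strip $|\im v|<\delta$ conformally onto the unit disc. By Cauchy's estimate, each $f\in\mathcal A$ is a power series in the $w(v_j)$ with coefficients in $[-5,5]$. Its truncation lies in $\mathcal P_D$ and has error at most $C\rho^D$ on $[-R,R]^t$.

Let $\mathcal D$ be the class of such series with coefficients in $[-10,10]$. It contains all differences of members of $\mathcal A\cup\mathcal P_D$. Its members are uniformly bounded on each smaller polydisc in $w$. Hence their derivatives of any fixed order are uniformly bounded on $[-R,R]^t$.

\begin{lemma}\label{analytic}
Let $|A|\le t$. Then $f_{A,i}\in\mathcal A$. In each orthant, $F_{A,i}(s)=G(y)$ with $y_j=e^{-|s_j|/2}$ and $G\in\mathcal A$. Finally, $f_{\{j\},j}(v)=\E\sigma(b_jv+\kappa)$ for a random variable $\kappa$ with $|\kappa|\le\lambda$.
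\end{lemma}

\begin{proof}
Condition on $H$ and on the inputs outside $A$. Under the field $U^s$, the law of $X_A$ is proportional to $q(x)e^{s\cdot x}$, where $q$ is its law at $s=0$. By Assumption 1, flipping one coordinate changes $q$ by a factor between $e^{-\lambda}$ and $e^\lambda$. This gives the last claim.

For $s=bv$ with $v$ in the product of strips, every term $q(x)e^{s\cdot x}$ has argument at most $\pi/3$ in magnitude. The modulus of their sum is thus at least half the sum of their moduli. It follows that $f_{A,i}$ is holomorphic and bounded by $2$.

Fix an orthant, and let $x^0$ be the indicator vector of its positive coordinates. Let $x^B$ be $x^0$ with the coordinates in $B$ flipped, and put $q_B=q(x^B)/q(x^0)$. Then
\[
G(y)=\E\,\frac{\sum_{B\subseteq A}x^B_i\,q_B\prod_{j\in B}y_j^2}{\sum_{B\subseteq A}q_B\prod_{j\in B}y_j^2}.
\]
Let $y$ lie in the product of strips, and call $j$ small if $|y_j|\le\sqrt\delta$. If $j$ is not small, then $|\arg y_j^2|\le\pi\sqrt\delta$. Let $T\ge1$ be the sum of the moduli of the denominator terms with no small index. These terms have total real part at least $T/2$. The moduli of the other terms sum to at most $((1+e^\lambda\delta)^t-1)T\le T/4$. So the denominator has modulus at least $T/4$, and the numerator has modulus at most $5T/4$.
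\end{proof}

Write $\|f\|^2=\E[f(V_A)^2\,1\{V_A\in[-R,R]^A\}]$.

\begin{lemma}\label{ls}
Let $Y\in[0,1]$ have regression function $f\in\mathcal A$ on $V_A$. Let $\eta\le1/2$ and $D=\lceil C\log(1/\eta)\rceil$. If $n\ge C\eta^{-2}(\log^{t+1}(1/\eta)+\log(1/\alpha))$, the fit in Step 1(i) satisfies $\|\hat f-f\|\le C\eta$ with probability at least $1-\alpha$. An optimisation error of $\eta^2$ is allowed.
\end{lemma}

\begin{proof}
For $g\in\mathcal P_D$, let $\ell_g=((Y-g)^2-(Y-f)^2)1\{V_A\in[-R,R]^A\}$. This variable is bounded by $C$, with mean $\|g-f\|^2$ and variance at most $C\|g-f\|^2$. Rounding coefficients gives a uniform $\eta^2$-net of $\mathcal P_D$ on the box, with log-cardinality at most $CD^t\log(1/\eta)$. By Bernstein's inequality and a union bound, with the stated probability all empirical means $\bar\ell_g$ satisfy
\[
\tfrac12\|g-f\|^2-C\eta^2\le\bar\ell_g\le2\|g-f\|^2+C\eta^2 .
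\]
Now compare $\hat f$ with the truncation of $f$.
\end{proof}

We shall use the two-constants theorem \citep{Ransford}. Let $f$ be holomorphic on a domain $\Omega$ with $|f|\le M$, and suppose $|f|\le\eta\le M$ on a segment $I\subset\Omega$. Then $|f(v)|\le\eta^{\omega(v)}M^{1-\omega(v)}$, where $\omega$ is the harmonic measure of $I$ in $\Omega\setminus I$. It is bounded away from zero on compact subsets of $\Omega$.

\begin{lemma}\label{stable}
Let $f\in\mathcal D$ and $\eta\le1$.
\begin{enumerate}[(i)]
\item If $\|f\|\le\eta$ and $2\le l\le k$, then $|f|\le(C/\beta)^{tl}\eta+C\rho^l$ on $[-R,R]^t$.
\item If $\|f\|\le\eta$ and each $V_j$ has density at least $a'$ on $[-R,R]$, then $|f|\le C_{a',\gamma'}\,\eta^{1-\gamma'}$ on $[-R,R]^t$, for every $\gamma'\in(0,1)$.
\item If $|f|\le\eta$ on $[e^{-R/2},1]^t$, then $|f|\le C\eta^\omega$ on $[0,1]^t$. Here $\omega=\omega(R)>0$ tends to $1$ as $R\to\infty$.
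\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each coordinate, draw one point independently from the conditional law of $Z_j$ on each of its $l$ sets, and multiply by $\beta$. The sum of $f^2$ over the resulting product grid has expectation at most $a^{-tl}\eta^2$. Hence there is a grid on which $|f|\le a^{-tl/2}\eta$.

Use the coordinate $z=w(v)/r'$, where $w(R)<r'<1$. Then $f$ is holomorphic and bounded by $C$ on the closed unit polydisc. The nodes and the target points lie in some $[-r,r]$ with $r<1$. In each coordinate, the nodes $z_1<\cdots<z_l$ are $c\beta/l$ apart.

The Blaschke product $B(z)=\prod_i(z-z_i)/(1-z_iz)$ has modulus $1$ on the unit circle and at most $\rho^l$ on $[-r,r]$. In one variable, the residue theorem gives
\[
\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\Big(1-\frac{B(z)}{B(\zeta)}\Big)\frac{f(\zeta)}{\zeta-z}\,d\zeta=\sum_{i=1}^l\frac{B(z)}{B'(z_i)(z-z_i)}f(z_i).
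\]
We have $|B'(z_i)|\ge(c\beta/l)^{l-1}(i-1)!\,(l-i)!$ and $|B(z)/(z-z_i)|\le C$. So the weights on the right have total modulus at most $(C/\beta)^l$.

Apply this identity in all variables at once. By Cauchy's formula, the left side differs from $f(z)$ by at most $C\rho^l$. The right side is at most $(C/\beta)^{tl}\eta$.

(ii) The Lebesgue $L^2$-norm of $f$ on the box is at most $C_{a'}\eta$, and each Sobolev norm $\|f\|_{H^q}$ is bounded. Apply the Gagliardo--Nirenberg inequality $\sup|f|\le C_q\|f\|_{H^q}^{t/(2q)}\|f\|_{L^2}^{1-t/(2q)}$ with $q$ large.

(iii) Take $\Omega=\{|w|<r''\}$ with $w(1)<r''<1$, and $I=[e^{-R/2},1]$. Let $\omega_1$ be the minimum of the harmonic measure over $[0,1]$. Applying the two-constants theorem in one variable at a time gives the bound with $\omega=\omega_1^t$.

The domain $\Omega$ contains a disc of fixed radius about $e^{-R/2}$, and $I$ contains a radius of that disc. The harmonic measure of a radius in the slit disc tends to $1$ at the centre. Since all points of $[0,1]\setminus I$ are within $e^{-R/2}$ of the centre, $\omega_1\to1$.
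\end{proof}

The unknown effect sizes are determined by a complex period.

\begin{lemma}\label{slope}
Let $f(v)=\E\sigma(bv+\kappa)$ and $\tilde f(v)=\E\sigma(\tilde bv+\tilde\kappa)$, where $|b|,|\tilde b|\in[1,\lambda]$ and $|\kappa|,|\tilde\kappa|\le\lambda$. If $|f-\tilde f|\le\eta\le1$ on $[-R,R]$, then $|b-\tilde b|\le C\eta^\omega$. Here $\omega=\omega(R)>0$ tends to $1$ as $R\to\infty$.
\end{lemma}

\begin{proof}
If the slopes have opposite signs, comparing increments over $[-1,1]$ gives $\eta\ge c$, and the bound is trivial. Otherwise, replacing both functions by their complements to $1$ and exchanging them if needed, we may assume $0<b\le\tilde b$.

Both functions are holomorphic and bounded by $2$ on
\[
\Omega=\{|\im v|<\pi/(2\lambda)\}\cup\{\re v>\lambda+1\}.
\]
Put $v_0=\max(\lambda+2,R/2)$. The two-constants theorem gives $|f-\tilde f|\le C\eta^\omega$ on the segment from $v_0$ to $v_0+2\pi\mathrm i$. For large $R$, the disc of radius $R/4$ about $v_0$ lies in $\Omega$, and its horizontal diameter lies in $[-R,R]$. Hence $\omega\to1$.

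Since $\tilde f$ has period $2\pi\mathrm i/\tilde b$, we get $|f(v_0+2\pi\mathrm i/\tilde b)-f(v_0)|\le C\eta^\omega$. Put $\zeta=e^{-2\pi\mathrm ib/\tilde b}$ and $q=e^{-bv_0-\kappa}\in[c,1)$. This difference equals
\[
(1-\zeta)\,\E\frac{q}{(1+q)(1+q\zeta)} .
\]
As $\re(1+q\zeta)^{-1}\ge1/2$, its modulus is at least $c|1-\zeta|$. Finally, $|1-\zeta|\ge c(\tilde b-b)$ because $b/\tilde b\in[1/\lambda,1]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{uniform}]
Apply Lemmas \ref{analytic} and \ref{ls} to all $O(p^t)$ pairs $(A,i)$. If
\begin{equation}\label{neta}
n\ge C\eta^{-2}\log^{t+1}(1/\eta)\log(p/\alpha),
\end{equation}
then all fits satisfy $\|\hat f-f\|\le C\eta$ with probability at least $1-\alpha$. Let $\eta_1\ge\eta$ be the bound on their uniform error over the box given by Lemma \ref{stable}(i) or (ii). Let $\omega$ be the smaller of the exponents in Lemmas \ref{stable}(iii) and \ref{slope}. We use grids of mesh $\eta_1$.

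In Step 1(ii), the true function is feasible up to an error $C\eta_1$. Lemma \ref{slope} gives $|\hat b_j-b_j|\le C\eta_1^\omega$. Since $|\hat b_j|\ge1$ and $f_{A,i}$ is Lipschitz,
\[
|\hat f_{A,i}(s/\hat b)-F_{A,i}(s)|\le C\eta_1^\omega\qquad\text{on }[-R,R]^A.
\]
In Step 1(iii), the truncation of $G$ is feasible. Thus $|\hat G-G|\le C\eta_1^\omega$ on $[e^{-R/2},1]^A$. By Lemma \ref{stable}(iii), the error on $[0,1]^A$ is at most $C\eta_1^{\omega^2}$. It therefore suffices to have $\eta_1\le c\,\varepsilon^{1/\omega^2}$.

In case (a), take $R=1$. Lemma \ref{stable}(i) gives this accuracy with $l=\lceil C\log(1/\varepsilon)\rceil$ and $\eta=\beta^{C_1\log(1/\varepsilon)}$, for $C_1$ large. The hypotheses of (a) ensure $l\le k$ and \eqref{neta}. Constant factors are absorbed because $\beta,\varepsilon\le1/2$.

In case (b), Lemma \ref{stable}(ii) allows $\eta$ of order $\varepsilon^{1/((1-\gamma')\omega^2)}$. Choose $R$ large and $\gamma'$ small so that $2/((1-\gamma')\omega^2)<2+\gamma$. Then \eqref{neta} follows from the hypothesis on $n$.
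\end{proof}

\section{The Greedy Search}

In this section, constants depend only on $d,\lambda,a$. Fix $i$. For $A\not\ni i$, put
\[
Y=\sum_jS^\ast_{ij}X_j,\qquad \bar Y=\sum_j\max(S^\ast_{ij},0),\qquad J(A)=\max_{j\notin A}|S^\ast_{ij}|,
\]
and define the gap $\Gamma(A)=\E\sigma(H_i+\bar Y)-\Phi_i(A)$.

The search is modelled on that of \citet{BKM}, whose analysis uses submodularity and needs ferromagnetic couplings. Optimising over fields gives a substitute that holds for all signs. Inequality \eqref{cov} below adapts an argument of \citet{Bresler}.

\begin{lemma}\label{greedy}
The function $\Gamma$ is non-increasing under inclusion. There is $c_0>0$ such that $c_0J(A)\le\Gamma(A)\le dJ(A)/4$ and, whenever $J(A)>0$, some $j\notin A\cup\{i\}$ satisfies $\Gamma(A\cup\{j\})\le(1-c_0)\Gamma(A)$.
\end{lemma}

\begin{proof}
Let $g=\sigma(H_i+\bar Y)-\sigma(H_i+Y)\ge0$. Throughout, $s$ is indexed by $A\cup\{i\}$ and $s_i=0$. Conditioning on the other outputs shows that $\Gamma(A)=\min_s\E\langle g\rangle_{U^s}$. Fixing $X_j=1\{S^\ast_{ij}>0\}$ for $j\in A$ gives the upper bound, since $\sigma'\le1/4$.

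Let $s$ be a minimiser. For $j\notin A\cup\{i\}$, put $h_j(\tau)=\E\langle g\rangle_{U^s+\tau e_j}$. By independence of $Z_j$, this is an average of values of the objective for $A\cup\{j\}$, taken at $s_j=\beta b_jZ_j+\tau$. Thus
\begin{equation}\label{avg}
\Gamma(A\cup\{j\})\le h_j(\tau)\qquad\text{for all }\tau .
\end{equation}
Taking $\tau=0$ proves monotonicity.

Suppose that $J=J(A)>0$ is attained at $l$. The event $|Z_l|\le1$ has probability at least $a^2$. On this event, each value of $X_l$ has probability at least $\sigma(-2\lambda)$ given the other outputs. Since $\sigma'\ge\sigma'(\lambda)$ on $[-\lambda,\lambda]$, one of these two values forces $g\ge\sigma'(\lambda)J$. This gives the lower bound on $\Gamma(A)$.

With covariances taken under $P_{S^\ast,U^s}$, the same observation gives
\begin{equation}\label{cov}
-\sum_jS^\ast_{ij}\,\E\Cov(g,X_j)=\E\Cov(\sigma(H_i+Y),Y)\ge\sigma'(\lambda)\,\E\Var(Y)\ge cJ^2 .
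\end{equation}
The last step bounds $\Var(Y)$ below by its mean conditional variance given all outputs except $X_l$.

The terms with $j\in A$ vanish. If $s_j$ is finite, $\E\Cov(g,X_j)$ is a partial derivative at a minimum. If $s_j$ is infinite, $X_j$ is constant. Hence some neighbour $j\notin A$ has
\[
|h_j'(0)|=|\E\Cov(g,X_j)|\ge cJ/d\ge c_1\Gamma(A),\qquad c_1\in(0,1].
\]
The first two derivatives of $\langle g\rangle$ in the $j$th field are $\Cov(g,X_j)$ and $(1-2\langle X_j\rangle)\Cov(g,X_j)$. Both are at most $\langle g\rangle$ in magnitude, because $g\ge0$. So $|h_j''(\tau)|\le h_j(\tau)\le2\Gamma(A)$ for $|\tau|\le1/2$. Choose $\tau=\pm c_1/2$ in the descending direction. Taylor's formula gives $h_j(\tau)\le(1-c_1^2/4)\Gamma(A)$, and \eqref{avg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $K$ with $(1-c_0/2)^Kd/4<c_0$, and set $t=dK+1$. Let $\varepsilon_1$ be a small constant multiple of $\varepsilon$. By Proposition \ref{uniform}, we may assume that all values of $\hat F$ and $\hat\Phi_i$ have error at most $c_0^2\varepsilon_1/4$.

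While $J(A)\ge\varepsilon_1$, Lemma \ref{greedy} shows that each step multiplies $\Gamma$ by at most $1-c_0/2$. By the two bounds on $\Gamma$, the value $J(A)$ cannot stay constant for $K$ such steps. So each block of $K$ such steps adds a neighbour of $i$. As there are at most $d$ neighbours, the final set satisfies $J(A)<\varepsilon_1$. This bounds the error of the entries set to zero.

Let $\psi(r)=\E\sigma(H_i+r)$. The neighbours outside $A$ contribute at most $d\varepsilon_1$ to $Y$, so
\[
\Big|\hat\psi_x(r)-\psi\Big(r+\sum_{j\in A}S^\ast_{ij}x_j\Big)\Big|\le C\varepsilon_1 .
\]
Comparing the minimiser in Step 3 with the grid point nearest $S^\ast_{ij}$ gives $|\psi(\hat S_{ij})-\psi(S^\ast_{ij})|\le C\varepsilon_1$. Since $\psi'\ge\sigma'(2\lambda)$ on $[-\lambda,\lambda]$, we obtain $|\hat S_{ij}-S^\ast_{ij}|\le C\varepsilon_1\le\varepsilon$. Symmetrisation preserves this bound, and the second conclusion follows from the first.
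\end{proof}

\begin{proof}[Proof of Corollary \ref{targets}]
Let $f_{rj}(v)$ be the mean of $X_j$ when $\beta Z_r$ is set to $v$. Row $r$ of $B$ has $\ell_1$-norm at most $\lambda$, so the argument of Lemma \ref{analytic} gives $f_{rj}\in\mathcal A$. Put $R=2\lambda+1$. If $B_{rj}=0$, then $f_{rj}(R)\in[\sigma(-\lambda),\sigma(\lambda)]$. Otherwise $f_{rj}(R)$ lies outside $(\sigma(-\lambda-1),\sigma(\lambda+1))$.

Lemmas \ref{ls} and \ref{stable}(i), used at a constant accuracy for all $mp$ pairs, therefore recover the support of $B$ with probability at least $1-\alpha/2$. For each $j$, keep the first input whose row has support $\{j\}$, and absorb the other inputs into $H$. When the support is recovered this selection is deterministic, and the resulting model satisfies Assumptions 1--3. Apply Theorem \ref{main}(a).
\end{proof}

\section{Lower Bounds}\label{lower}

\begin{proof}[Proof of Proposition \ref{generic}]
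Regard $W=W_{S^\ast}$ as a polynomial in the $e^{u_j}$. It has degree one in each variable. A non-trivial factorisation would split the variables into two groups with no coupling between them, so $W$ is irreducible. Let $s$ range over the finitely many values of $\beta bZ$. The polynomials $W(s+h)$ in the $e^{h_j}$ are irreducible. Their constant and linear terms show that no two are proportional.

Suppose that $\sum_{s,x}c_{s,x}P_{S^\ast,s+h}(x)$ is constant for $h$ in the cube. It is then constant as a rational function, so each $W(s+h)$ divides the numerator of its own summand. By degree, the quotient is constant. Hence $c_{s,x}$ does not depend on $x$.

By duality, the map $\nu\mapsto(\int P_{S^\ast,s+h}(x)\nu(h)\,dh)_{s,x}$ sends bounded functions of integral zero on the cube onto the arrays whose sums over $x$ vanish. Choose a finite-dimensional subspace on which it is bijective. For $S$ near $S^\ast$, the corresponding map is still bijective, with bounded inverse. The change in the law of $X$ given $Z$ caused by replacing $S^\ast$ with $S$ can thus be cancelled by adding a uniformly small $\nu$ to the density of $H$.
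\end{proof}

Theorems \ref{levels} and \ref{samples} need a quantitative form of this argument. We show that matching $K$ derivatives in the inputs costs only a factor $C^K$ in the size of $\nu$.

From now on there are four nodes. The matrix $S^0$ has coupling $L$ on every pair except $\{1,2\}$, where it is zero. The absolute constant $L\ge1$ is fixed by the next lemma, and $\lambda_0=3L+2$. All constants below are absolute. We identify $x\in\{0,1\}^4$ with its support, and write $e(x)$ for the number of edges inside $x$. Put
\[
W=W_{S^0},\qquad M_A(u)=\sum_{x\supseteq A}P_{S^0,u}(x),\qquad\xi=(1,2,3,4).
\]
Let $\mathcal I$ consist of $\{1\}$ and the eleven sets of size at least two.

\subsection{Complex zeros of the partition function}

The next lemma uses a polyhedral degeneration, as in \citet{HS}.

\begin{lemma}\label{points}
For $L$ large enough, there are $u^1,\ldots,u^{12}\in\C^4$ with the following properties.
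\begin{enumerate}[(i)]
\item $W(u^r)=0$ and $\nabla W(u^r)=c_r\xi$ with $c_r\ne0$.
\item The Hessian of $W$ at $u^r$ is non-degenerate on $\xi^\perp=\{v\in\C^4:\xi\cdot v=0\}$.
\item With $g^r_x=e^{Le(x)+u^r\cdot x}/c_r$, the matrix $(\sum_{x\supseteq A}g^r_x)_{r\le12,\,A\in\mathcal I}$ is invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_x=e^{u_0+u\cdot x+Le(x)}$. Condition (i) is the system
\begin{equation}\label{crit}
\sum_xg_x=0,\qquad\sum_xg_x\,x=\xi
\end{equation}
in $(u_0,u)$. Its Jacobian is the Hessian of $e^{u_0}W$ in $u$, bordered by $\xi$. So (ii) says that the solution is non-singular.

\emph{Limiting systems.} Let $\pi$ be an ordering of the nodes, and let $n_j$ count the neighbours of $j$ that precede it. Then $e(x)\le\sum_jn_jx_j$, with equality exactly when $x$ contains all earlier neighbours of each of its elements. Substitute $u_j-Ln_j$ for $u_j$ and let $L\to\infty$. Only these sets $x$ survive in \eqref{crit}, with $g_x=e^{u_0+u\cdot x}$.

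If $1$ and $2$ are not consecutive in $\pi$, the surviving sets are the five prefixes of $\pi$, which are affinely independent. The solution puts weight $\xi_{\pi_l}-\xi_{\pi_{l+1}}\ne0$ on the prefix of length $l$, where $\xi_{\pi_0}=\xi_{\pi_5}=0$. For any $\pi$, call this vector the chain vector.

Suppose instead that a prefix $B$ is followed by $i$ and then $j$, where $\{i,j\}=\{1,2\}$. Then $B\cup\{j\}$ survives too. Let $\xi_-$ and $\xi_+$ be the values of $\xi$ at the nodes just before and after the pair, or zero if there is no such node. Keep the chain vector elsewhere, and give the sets $B$, $B\cup\{i\}$, $B\cup\{j\}$, $B\cup\{i,j\}$ the respective weights
\begin{gather*}
\frac{(\xi_--\xi_i)(\xi_--\xi_j)}{\xi_--\xi_+},\qquad\frac{(\xi_i-\xi_+)(\xi_--\xi_j)}{\xi_--\xi_+},\\
\kappa_\pi:=\frac{(\xi_--\xi_i)(\xi_j-\xi_+)}{\xi_--\xi_+},\qquad\frac{(\xi_i-\xi_+)(\xi_j-\xi_+)}{\xi_--\xi_+}.
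\end{gather*}
This adds $\kappa_\pi(-1,1,1,-1)$ to the chain vector, so \eqref{crit} still holds. The four weights are non-zero and have product form. The vector is therefore of the form $e^{u_0+u\cdot x}$ on the six surviving sets.

In both cases, the same formulae solve the system for every nearby right-hand side, with $\xi_{\pi_0}$ equal to the total mass. The solutions are therefore non-singular. By the implicit function theorem they persist for large $L$, and their vectors $g$ converge to those just described.

\emph{Their span.} Let $\phi:\{0,1\}^4\to\C$ annihilate all the limiting vectors. Write $\Delta_j\phi(B)=\phi(B\cup\{j\})-\phi(B)$ and $D_B=\Delta_1\Delta_2\phi(B)$ for $B\subseteq\{3,4\}$. The pairing of $\phi$ with a chain vector is
\[
T_\pi=\sum_{l=1}^4\xi_{\pi_l}\,\Delta_{\pi_l}\phi(\{\pi_1,\ldots,\pi_{l-1}\}).
\]
Thus $T_\pi=0$ in the first case above, and $T_\pi=\kappa_\pi D_B$ in the second. Exchanging any two consecutive nodes $i,j$ after a prefix $B$ gives
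\begin{equation}\label{swap}
T_{\cdots ij\cdots}-T_{\cdots ji\cdots}=(\xi_j-\xi_i)\Delta_i\Delta_j\phi(B).
\end{equation}
Let $l\in\{3,4\}$, and let $1,2,l$ follow a prefix $B$ in some order. Apply \eqref{swap} to the pairs of orders $(21l,2l1)$ and $(1l2,l12)$, and subtract. Since $T_{\cdots2l1\cdots}=T_{\cdots1l2\cdots}=0$,
\[
(\xi_l-\xi_1)(D_{B\cup\{l\}}-D_B)=T_{\cdots21l\cdots}+T_{\cdots l12\cdots}.
\]
The four choices of $(B,l)$ give
\begin{align*}
2(D_3-D_\emptyset)&=-\tfrac43D_\emptyset+4D_3,&2(D_{34}-D_4)&=-4D_4+\tfrac43D_{34},\\
3(D_4-D_\emptyset)&=-\tfrac32D_\emptyset-3D_4,&3(D_{34}-D_3)&=3D_3+\tfrac32D_{34}.
\end{align*}
So $D_3=-D_\emptyset/3$, $D_4=D_\emptyset/4$ and $D_{34}=-3D_4=4D_3$. These equations force every $D_B$ to vanish. Then every $T_\pi$ vanishes, and \eqref{swap} shows that $\phi$ is affine. Its linear part annihilates $\xi$, because $T_\pi=0$.

The annihilator thus has dimension four. The limiting vectors span the twelve-dimensional space of $g$ with $\sum_xg_x=0$ and $\sum_xg_xx\in\C\xi$. On that space, $g\mapsto(\sum_{x\supseteq A}g_x)_{A\in\mathcal I}$ is injective, by M\"obius inversion and $\xi_1\ne0$. Choose twelve independent limiting vectors. Property (iii) then holds for large $L$ by continuity.
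\end{proof}

\subsection{Quantitative independence of derivatives}

For a vector $\varphi=(\varphi_A)$ of polynomials in four variables, put $\|\varphi\|=\max_{A,\mi}\mi!\,|\varphi_{A,\mi}|$, where the $\varphi_{A,\mi}$ are the coefficients. The next proof combines a residue with a saddle-point integral, a method familiar from \citet{PW}.

\begin{lemma}\label{indep}
There are a compact set $\mathcal K\subset\C^4\setminus\{W=0\}$ and a constant $C$ such that, for all $K\ge1$ and all $\varphi$ of degree at most $K$,
\[
\|\varphi\|\le C^K\sup_{\mathcal K}\Big|\sum_{A\in\mathcal I}\varphi_A(\partial)M_A\Big| .
\]
\end{lemma}

\begin{proof}
Near $u^r$, use affine coordinates $u=u^r+v_0\mathbf e_0+\sum_{l=1}^3v_l\mathbf e_l$. Here $\xi\cdot\mathbf e_0=1$, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ span $\xi^\perp$. The zero set of $W$ is locally a graph $v_0=\tau(v)$, with $v=(v_1,v_2,v_3)$. By Lemma \ref{points}(ii), the basis can be chosen so that $\tau(v)=\sum_lv_l^2+O(|v|^3)$.

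Let $u(v)$ be the point of the graph above $v$. Let $\varrho_{rA}(v)$ be the residue of $M_A$ in $v_0$ at that point. It is holomorphic, and $\varrho_{rA}(0)=\sum_{x\supseteq A}g^r_x$.

Fix $r_1$ so small that, for every $r$, this description holds on the polydisc of radius $2r_1$, with $|\tau|\le r_1/4$ and $|\tau-\sum v_l^2|\le\frac1{10}\sum|v_l|^2$. Let
\[
\mathcal K_r=\{v\in[-r_1,r_1]^3,\ |v_0|=r_1\},\qquad\mathcal K=\bigcup_r\mathcal K_r,
\]
and denote the supremum in the statement by $\Sigma$.

Let $N\ge1$ and $\zeta=N(\xi+\epsilon y)$, where $y$ lies in the closed unit polydisc and $\epsilon$ is a small constant. For $z\in\C^4$ with $\max_j|z_j|\le\epsilon$, define
\[
I_{rA}(\zeta,z)=\frac1{2\pi\mathrm i}\int_{\mathcal K_r}e^{-\zeta\cdot(u-u^r)}M_A(u+z)\,dv_0\,dv .
\]
Let $z'$ be the $v$-coordinates of the displacement $z$. Taking the residue in $v_0$ gives
\[
I_{rA}(\zeta,z)=e^{\zeta\cdot z}\int_{z'+[-r_1,r_1]^3}e^{-\zeta\cdot(u(v)-u^r)}\varrho_{rA}(v)\,dv .
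\]
Here $\zeta\cdot(u(v)-u^r)=N(\tau(v)+O(\epsilon))$ and $\zeta\cdot z=O(N\epsilon)$, with constants independent of $\epsilon$.

By Stokes' theorem, moving the cube back to $[-r_1,r_1]^3$ costs only an integral over the region swept by its boundary. On that region, $\re\tau\ge0.9r_1^2-O(\epsilon)$. On the real cube, $\re\tau\ge0$. Put $I_{rA}(\zeta)=I_{rA}(\zeta,0)$. For a sufficiently small fixed $\epsilon$, we obtain
\begin{equation}\label{shift}
I_{rA}(\zeta,z)=e^{\zeta\cdot z}I_{rA}(\zeta)+O(e^{-Nr_1^2/2}),\qquad|I_{rA}(\zeta)|\le Ce^{Nr_1^2/44}.
\end{equation}

Apply $\varphi_A(\partial_z)$ at $z=0$ and sum over $A$. Cauchy's estimate controls the derivatives of the error term, so
\[
\Big|\sum_AI_{rA}(\zeta)\varphi_A(\zeta)\Big|\le e^{CN}\Sigma+C^Ke^{-Nr_1^2/2}\|\varphi\|\qquad(r\le12).
\]
Let $\Delta(\zeta)=\det(I_{rA}(\zeta))$. Cramer's rule and the second bound in \eqref{shift} yield
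\begin{equation}\label{cramer}
|\Delta(\zeta)\varphi_A(\zeta)|\le e^{CN}\Sigma+C^Ke^{-Nr_1^2/4}\|\varphi\| .
\end{equation}
Rescaling $v$ by $N^{-1/2}$ and using dominated convergence gives $N^{3/2}I_{rA}(N\xi)\to\pi^{3/2}\varrho_{rA}(0)$. By Lemma \ref{points}(iii), $|\Delta(N\xi)|\ge cN^{-18}$ for all large $N$.

Take logarithms in \eqref{cramer} and average over the torus $|y_1|=\cdots=|y_4|=1$. Since $\Delta$ is holomorphic, the average of $\log|\Delta|$ is at least $\log|\Delta(N\xi)|$. This bounds the geometric mean of $|\varphi_A(N(\xi+\epsilon y))|$ on the torus.

By \citet{Mahler}, the coefficients of a polynomial of degree at most $K$ in each of four variables are at most $2^{4K}$ times its geometric mean on the torus. Undoing the fixed affine substitution $y\mapsto\xi+\epsilon y$ costs a further factor $C^K$. We have therefore bounded the numbers $N^{|\mi|}|\varphi_{A,\mi}|$. For $N\ge K$ we have $\mi!\le N^{|\mi|}$, and hence
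\[
\|\varphi\|\le C^KN^{18}\big(e^{CN}\Sigma+e^{-Nr_1^2/4}\|\varphi\|\big).
\]
Take $N$ to be a large constant multiple of $K$. The coefficient of $\|\varphi\|$ on the right is then at most $1/2$, and the lemma follows.
\end{proof}

Let $\Psi=(\log W,(M_A)_{|A|\ge2})$, indexed by $\mathcal I$, and let $Q=[-1,1]^4$. For a function $\nu$ on $Q$, write
\[
\Psi[\nu](s)=\int_Q\Psi(s+h)\nu(h)\,dh .
\]
We take the first coordinate modulo additive constants, normalising it to vanish at $s=0$. If $\nu$ is the density of $H$, then $\Psi[\nu](s)$ and its gradient determine the law of $X$ given $\beta Z=s$, because $M_{\{j\}}=\partial_j\log W$. The function $\Psi(s+h)$ is holomorphic and bounded for $\max_j|s_j|\le1/4$ and $h\in Q$, since every term of $W$ then has positive real part.

For a vector $g$ of polynomials, let $|g|$ denote its largest absolute coefficient.

\begin{lemma}\label{match}
Let $g$ be a vector of twelve real polynomials of degree at most $K$, where $K\ge1$. There is a real function $\nu$ on $Q$, with $\int\nu=0$ and $\|\nu\|_{L^\infty}\le C^K|g|$, such that $g$ is the Taylor polynomial of degree $K$ of $\Psi[\nu]$ at zero.
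\end{lemma}

\begin{proof}
Consider the functions $f=c+\sum_A\varphi_A(\partial)\Psi_A$, where $c\in\R$, the $\varphi_A$ are real of degree at most $K$, and $\varphi_{\{1\}}(0)=0$. Since $\partial_1\log W=M_{\{1\}}$, Lemma \ref{indep} applies to $\partial_1f$. It gives $\|\varphi\|\le C^K\sup_{\mathcal K}|\partial_1f|$.

The function $W^{K+1}f$ is a polynomial of degree at most $K+1$ in each $e^{u_j}$. Expanding it in Legendre polynomials on $[e^{-1},e]^4$ shows that its coefficients are at most $C^K\|f\|_{L^1(Q)}$. As $W$ is bounded away from zero on $\mathcal K$, we conclude that
\[
\|\varphi\|\le C^K\|f\|_{L^1(Q)}.
\]
Hence $f\mapsto\sum_A\varphi_A(\partial)g_A(0)$ is a well-defined linear functional on a subspace of $L^1(Q)$, of norm at most $C^K|g|$. By the Hahn--Banach theorem, it is integration against some $\nu$ with the stated bound. Taking $f=1$ and $f=\partial^\mi\Psi_A$ proves the remaining claims.
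\end{proof}

\subsection{Imitating an edge}

For $\theta\le1$, let $S^\theta$ be $S^0$ with coupling $\theta$ on $\{1,2\}$, and define $\Psi^\theta$ accordingly. Let $\mu=1/16$ be the uniform density on $Q$. The function
\[
E=\Psi^\theta[\mu]-\Psi[\mu]
\]
is holomorphic and bounded by $C\theta$ on the polydisc of radius $1/4$. If $\int\nu=0$ and $\|\nu\|_{L^\infty}\le1/16$, then $(S^\theta,\mu)$ and $(S^0,\mu+\nu)$ are $\theta$-admissible models with different graphs. The difference between their conditional laws is determined by $E-\Psi[\nu]$ and its gradient.

\begin{proof}[Proof of Theorem \ref{levels}]
In coordinate $j$, take $k$ nodes in $[-\beta,\beta]$ that include all values of $\beta Z_j$. Let $\Pi$ be tensor-product Hermite interpolation with each node counted twice. It projects onto the polynomials of degree less than $2k$ in each variable. Both $f-\Pi f$ and its gradient vanish on the support of $\beta Z$.

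Let $2\beta\le r\le1/4$. In one variable, with $q$ the node polynomial of degree $2k$,
\[
\Pi f(s)=\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{q(z)-q(s)}{q(z)(z-s)}f(z)\,dz .
\]
For $|s|=r/2$ we have $|q(s)/q(z)|\le4^k$. Cauchy's estimate in all four variables then gives
\begin{equation}\label{hermite}
|\Pi f|\le(C/r)^{8k}\sup_{\max|s_j|\le r}|f(s)| .
\end{equation}

Given $g$ in the range of $\Pi$, take $\nu_g$ from Lemma \ref{match} with $K=16k$. The difference $\Psi[\nu_g]-g$ is bounded by $C^K|g|$ on the polydisc of radius $1/4$, and it vanishes to order at least $K$ at zero. By the Schwarz lemma, it is at most $(Cr)^{16k}|g|$ on the polydisc of radius $r$. By \eqref{hermite},
\[
|\Pi\Psi[\nu_g]-g|\le(Cr)^{8k}|g|\le|g|/2
\]
for a small absolute $r$. Fix this $r$ and require $\beta_0\le r/2$.

Start from $g=\Pi E$, for which $|g|\le C^k\theta$. Apply the construction repeatedly to the residual, and sum the resulting geometric series. We obtain $\nu$ with $\int\nu=0$, $\Pi\Psi[\nu]=\Pi E$ and $\|\nu\|_{L^\infty}\le C^k\theta$. For $\theta$ as in the theorem, this norm is at most $1/16$. The two models then have the same law of $X$ at every value of $Z$. For $p>4$, add isolated nodes.
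\end{proof}

\begin{proof}[Proof of Theorem \ref{samples}]
Apply Lemma \ref{match} to the Taylor polynomial of degree $K$ of $E$. This gives $\|\nu\|_{L^\infty}\le C^K\theta$. For $\theta\le\theta_0$, we can choose $K=\lfloor c\log(1/\theta)\rfloor\ge1$ so that this norm is at most $1/16$.

The function $E-\Psi[\nu]$ is bounded by $C$ on the polydisc of radius $1/4$, and has no Taylor terms of degree at most $K$. It and its gradient are therefore at most $C(8\beta)^K$ on $[-\beta,\beta]^4$. The conditional probabilities of $X$ in the two models differ by the same order, and they are bounded below by a constant. For $\beta\le1/64$, the Kullback--Leibler divergence per sample is thus at most
\[
C(8\beta)^{2K}\le C\beta^K\le C\theta^{c\log(1/\beta)} .
\]

Divide the outputs into $N=\lfloor p/4\rfloor$ independent blocks of four, leaving the rest isolated. In model $0$, every block is $(S^0,\mu+\nu)$. In model $r\in\{1,\ldots,N\}$, block $r$ is changed to $(S^\theta,\mu)$. These $N+1$ models are $\theta$-admissible and have distinct graphs.

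Under a uniform prior, the mutual information between the model and the data is at most $Cn\theta^{c\log(1/\beta)}$. By Fano's inequality, success probability $3/4$ requires it to be at least $\log(N+1)-\frac14\log N-h_0$, where $h_0<\log2$ is the entropy of a Bernoulli$(1/4)$ variable. This is at least $c\log p$, which proves the theorem.
\end{proof}

\end{document}
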